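# Block-wise Gradient Tracking Has No Dimension-Free Constant Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a constant step-size the Block-SONATA algorithm tolerates when the decision vector is split into $B$ blocks. We consider linearized surrogates, $L$-smooth costs, a fixed strongly connected network, and rules in which every agent visits each block once per sweep. A single agent can use any step-size below $2/L$, whatever $B$ is. This fails on every network with at least two agents. For large $B$, we construct well-conditioned quadratics with a common Hessian, and a cyclic rule, for which the iterates are unbounded once the step-size exceeds $C/(L\log B)$. Conversely, the step-size $c/(L\log B)$ gives convergence to stationarity for nonconvex composite problems and uncoordinated sweeps. The constants depend on the weights. For unconstrained convex costs, a common cyclic order, and symmetric positive semidefinite weights with second eigenvalue $\lambda\ge\sqrt2-1$, the threshold is asymptotic to $\pi(1+\lambda)^2/(\lambda L\log B)$. With symmetric weights and large $B$, the same quadratics destabilize the in-place block versions of DIGing, EXTRA and NIDS at any fixed step-size.

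## I. Introduction

When a network optimizes over a very large number of variables, it is natural to let each agent process and transmit one block of them at a time. Notarnicola, Sun, Scutari and Notarstefano [1] showed that this is compatible with gradient tracking. Their algorithm, Block-SONATA, approaches stationary points under a diminishing step-size. In their experiments, it needs less communication as the number $B$ of blocks grows.

Two improvements suggest themselves: (i) *a constant step-size that is independent of $B$*, and (ii) *a worst-case communication bound as good as the one for $B=1$*. Full-vector gradient tracking and cyclic block descent both admit dimension-free step-sizes. We show that their combination does not. For constant step-sizes that guarantee convergence, we also show that (ii) fails by a factor of order exactly $\log B$.

### A. Related Works

**Centralized block methods.** Cyclic block gradient descent converges with step-sizes independent of $B$; see [2], and [3] for nonconvex composite problems. On quadratics, its speed depends on the triangular part of the Hessian. Triangular truncation can increase the norm of a matrix by a factor asymptotic to $\pi^{-1}\log B$ [4], [5]. Oswald [6] showed that this logarithm does slow down successive over-relaxation, and Sun and Hong [7] used it to analyze composite quadratics. That mechanism underlies our example. In these works, however, it affects only the speed and never the stability. The closest divergence result we know is that of Chen, He, Ye and Yuan [8] for three-block ADMM, which also combines a Gauss–Seidel pass with a dual update.

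**Exact distributed methods.** Gradient tracking [9]–[11], EXTRA [12] and NIDS [13] remove the bias of distributed gradient descent. Exact worst-case rates of full-vector gradient tracking are studied in [14]. The description of exactness by a zero of a transfer function appears in [15]. None of these works updates blocks in place. The convergence theorem of [1] does, but it gives no rate or dependence on $B$.

### B. Major Contributions

The main result is a divergent example for every strongly connected network with at least two agents and all admissible weights (Theorem IV.1). It shows that a universally convergent constant step-size must be $O(1/(L\log B))$. This order is sufficient when each agent visits each block once per sweep (Theorem IV.2). For convex costs, a common cyclic order and a broad class of symmetric weights, we find the leading constant (Theorem IV.3). The instability extends to a class of linear methods defined by their exactness (Theorem IV.5).

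The convergence proofs borrow the perturbed push-sum argument of [16], the Lyapunov function of [1], and the frequency-domain approach of [17]. They also use a Lipschitz version of the truncation estimate of [4], [5], in the spirit of the Rademacher–Menshov inequality. We prove that estimate for completeness and claim no priority for it.

Section II fixes the model, and Section III constructs the quadratic. Section IV states the theorems, and Section V applies them to the communication cost. The theorems are proved in the Appendix.

## II. Block-wise Optimization Set-up

A network of $N$ agents minimizes

$$U(x)=F(x)+r(x),\qquad F=\frac1N\sum_{i=1}^N f_i,\qquad r(x)=\sum_{\ell=0}^{B-1}r_\ell(x_\ell),$$

where $x_\ell\in\mathbb R^d$. Compared with [1], the cost is divided by $N$ and the constraints are absorbed into $r$.

**Assumption II.1 (Costs).** Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^{dB}$. Each $r_\ell$ is closed, proper and convex, and $U$ is bounded below.

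**Assumption II.2 (Network).** The weight matrix $A\in\mathbb R^{N\times N}$ is column stochastic and irreducible, with positive diagonal.

At iteration $t$, agent $i$ selects a block $\ell_i^t$. The iterations $kB,\dots,(k+1)B-1$ form *sweep* $k$.

**Assumption II.3 (Block selection).** In every sweep, each agent selects each block exactly once.

The orders may differ between agents and between sweeps. All such rules are essentially cyclic in the sense of [1]. Two examples are the *common* rule $\ell_i^t=t\bmod B$ and the *staggered* rule $\ell_i^t=(t-i+1)\bmod B$.

*On the algorithm.* We use the linearized surrogate with proximal parameter $\tau>0$, and a constant $\gamma\in(0,1]$. The *step-size* is $\alpha=\gamma/\tau$. Agent $i$ holds $\phi_{i\ell}^t$, $s_{i\ell}^t$ and $\sigma_{i\ell}^t$, and forms

$$x_{i\ell}^t=s_{i\ell}^t/\phi_{i\ell}^t,\qquad y_{i\ell}^t=\sigma_{i\ell}^t/\phi_{i\ell}^t,\qquad g_{i\ell}^t=\nabla_\ell f_i(x_i^t).$$

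For $\ell=\ell_i^t$ it computes

$$p_{i\ell}^t=\tau\big(x_{i\ell}^t-\operatorname{prox}_{r_\ell/\tau}(x_{i\ell}^t-y_{i\ell}^t/\tau)\big),$$

and for the other blocks $p_{i\ell}^t=0$. Omitting the agent index stacks the agents. Put

$$E_\ell^t=\operatorname{diag}\big(\mathbf 1[\ell_i^t=\ell]\big)_i,\qquad A_\ell^t=I+(A-I)E_\ell^t.$$

Block-SONATA [1, (3) and (6)–(10)] is then

$$
\begin{aligned}
\phi_\ell^{t+1}&=A_\ell^t\phi_\ell^t,\\
s_\ell^{t+1}&=A_\ell^t\big(s_\ell^t-\alpha\operatorname{diag}(\phi_\ell^t)p_\ell^t\big),\\
\sigma_\ell^{t+1}&=A_\ell^t\big(\sigma_\ell^t+g_\ell^{t+1}-g_\ell^t\big),
\end{aligned}\tag{1}
$$

started from $\phi_{i\ell}^0=1$, $x_i^0\in\operatorname{dom}r$ and $\sigma^0=g^0$.

*On the thresholds.* We call $\alpha$ *safe* for a rule if

$$x_i^t-x_j^t\to0\quad\text{and}\quad\nabla F(x_i^t)\to0\qquad\text{for all }i,j,$$

from all initial points, whenever Assumption II.1 holds with convex $f_i$ and $r=0$. Rescaling the costs shows that any step-size below a safe one is safe.

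Let $\alpha^\star(B)$ be the supremum of the step-sizes that are safe for all rules satisfying Assumption II.3. Let $\alpha^{\rm com}(B)$ be the corresponding supremum for the common rule alone. For $N=1$, (1) is block gradient descent, and the descent lemma shows that every $\alpha<2/L$ is safe.

Throughout, $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line. Logarithms are natural, and $\imath=\sqrt{-1}$.

## III. A Circulant Quadratic

Fix a condition number $Q>1$ and put $\mu=L/Q$. For $B\ge8$, let $n=\lfloor B/8\rfloor$ and $\omega=e^{2\pi\imath/B}$. Define

$$h_m=\mu\,\mathbf 1[m\equiv0 \bmod B]+\frac{L-\mu}{B}\sum_{n<|k|\le2n}\omega^{km},\qquad H=[h_{\ell-\ell'}]_{\ell,\ell'=0}^{B-1}.\tag{2}$$

The matrix $H$ is real and symmetric, and its eigenvalues are $\mu$ and $L$. In particular, $|h_m|\le L$.

Suppose a cyclic method writes the value $\zeta^t$ into coordinate $t\bmod B$ at each time $t$. Just before that write, the corresponding partial derivative of $\frac12x^\top Hx$ equals $\zeta^t\sum_{m=1}^Bh_m\zeta^{-m}$. We evaluate this multiplier next to the edge of the frequency band in (2). For $w\in\mathbb C$, put

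$$\zeta=\omega^ne^{w/B},\qquad z=\zeta^B=e^w,\qquad\Psi(w)=\sum_{m=1}^Bh_m\zeta^{-m},\qquad S=\frac{L-\mu}{2\pi}\log B.$$

**Proposition III.1.** For every $R>0$, uniformly for $|w|\le R$ and all large $B$,

$$\Psi(w)=\mu+\imath S(1-e^{-w})+O(L|w|).\tag{3}$$

*Proof.* The index $j=k-n$ ranges over $[1,n]\cup[-3n,-2n-1]$. With $w_j=w-2\pi\imath j$, summing geometric series gives

$$\Psi(w)=\mu e^{-w}+(L-\mu)\sum_j\frac{1-e^{-w}}{B(e^{w_j/B}-1)}.$$

For large $B$ we have $|w_j/B|\le\pi$, and $1/(e^\xi-1)-1/\xi$ is bounded for $|\xi|\le\pi$. There are fewer than $B$ terms. Replacing each denominator by $w_j$ therefore changes the sum by $O(|w|)$.

Each of the boundedly many terms $(1-e^{-w})/w_j$ with $|j|\le R$ is entire and vanishes at $0$, so it is $O(|w|)$. For the other terms, $1/w_j=\imath/(2\pi j)+O(j^{-2})$. The sum of $1/j$ over those terms is $\log B+O(1)$, which gives (3). ∎

Thus a cyclic pass sees an imaginary gain of order $\log B$, although $H$ is well conditioned. A descent method only slows down under this gain. We show next that a tracking loop becomes unstable.

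## IV. Step-Size Thresholds of Block-SONATA

### A. Divergence on Every Network

**Theorem IV.1.** Let $N\ge2$, let Assumption II.2 hold, and use the staggered rule with $r=0$. For every $Q>1$, every $B\ge B_0(A,Q)$ and every

$$\alpha\ge\frac{Q}{Q-1}\cdot\frac{C}{L\log B},$$

there is a positive definite matrix $H'$, of norm at most $L$ and condition number $Q$, with the following property. For the costs

$$f_i(x)=\tfrac12x^\top H'x+b_i^\top x,$$

the estimates generated by (1) are unbounded for Lebesgue-almost every $(b_i,x_i^0)_{i=1}^N$.

*Proof.* See Appendix B. ∎

The theorem applies even to two agents with uniform weights, and to condition number $1.01$. It is consistent with the convergence theorem of [1], whose step-size tends to zero.

The gradients are assumed bounded on the feasible set in [1]. Adding a box around the origin meets that assumption, but it leaves the instability in place. Arbitrarily small data $(b,x^0)$ still drive a local subproblem to the boundary of the box, since otherwise the run would coincide with the unbounded one.

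### B. Matching Convergence Results

Let $\bar x^k=\frac1N\sum_is_i^{kB}$ be the weighted average at the start of sweep $k$. We measure stationarity by

$$J(x)=\tau\big(x-\operatorname{prox}_{r/\tau}(x-\nabla F(x)/\tau)\big),$$

which equals $\nabla F(x)$ when $r=0$. The initial data enter through

$$V^0=F(\bar x^0)+\frac1N\sum_ir(x_i^0),\qquad X^2=\sum_i\|x_i^0-\bar x^0\|^2,\qquad Y^2=\sum_i\Big\|g_i^0-\frac1N\sum_jg_j^0\Big\|^2.$$

Finally, put $\Gamma=\pi^{-1}\log B+4$.

**Theorem IV.2.** Under Assumptions II.1–II.3, if $\alpha\le c/(L\Gamma)$, then

$$\sum_{k\ge0}\Big(\|J(\bar x^k)\|^2+\frac1{\alpha^2}\max_{i,\ kB\le t\le(k+1)B}\|x_i^t-\bar x^k\|^2\Big)\le C\Big(\frac{V^0-\inf U}{\alpha}+\frac{X^2}{\alpha^2}+Y^2\Big).$$

*Proof.* See Appendix C. ∎

Together, the two theorems give

$$\alpha^\star(B)=\Theta\Big(\frac1{L\log B}\Big)\qquad\text{on every fixed network with }N\ge2.\tag{4}$$

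For the common rule and a class of symmetric weights, the leading constant can be found.

**Theorem IV.3.** Let $A$ satisfy Assumption II.2 and be symmetric and positive semidefinite. Suppose its second largest eigenvalue satisfies $\lambda\ge\sqrt2-1$. Then

$$\lim_{B\to\infty}\alpha^{\rm com}(B)\,L\log B=\frac{\pi(1+\lambda)^2}{\lambda}.$$

*Proof.* See Appendices B and D. ∎

The upper bound comes from quadratics with a common Hessian. So, to first order, heterogeneous and non-quadratic convex costs are no worse than these.

**Remark IV.4.** The hypotheses hold for $A=(I+A')/2$ whenever $A'$ is a symmetric stochastic matrix matching a connected graph that is not complete. Indeed, eigenvalue interlacing on two non-adjacent nodes gives $\lambda\ge1/2$.

### C. Other Exact Methods

Take $d=1$ and the common rule. A *linear in-place method* keeps a state $\xi_\ell$ for each block, and the agents' estimates of that block are $x_\ell=\mathcal C\xi_\ell\in\mathbb R^N$. When block $\ell$ is selected, the method reads the current partial derivatives $g_\ell\in\mathbb R^N$ and sets

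$$\xi_\ell\leftarrow\mathcal A\xi_\ell+\mathcal Bg_\ell.$$

The real matrices $\mathcal A,\mathcal B,\mathcal C$ contain all the tuning and do not depend on $B$.

**Theorem IV.5.** Suppose there are a real vector $\nu\ne0$ and a rational function $\varphi\not\equiv0$ such that

$$\mathcal C(zI-\mathcal A)^{-1}\mathcal B\nu=\varphi(z)\nu,\qquad\varphi(1)=0.$$

Then, for any $0<\mu<L$ and all large $B$, the method has a trajectory with unbounded estimates on the costs $f_i(x)=\frac12x^\top Hx$.

*Proof.* See Appendix E. ∎

The condition $\varphi(1)=0$ expresses exactness [15]. It says that a constant disagreement between the local gradients, in the direction $\nu$, causes no steady offset.

For example, let $A$ be symmetric, and let $\nu$ be an eigenvector with eigenvalue $\lambda\in(-1,1)$. Then

$$\varphi_{\rm DIGing}=\frac{-\alpha(z-1)}{(z-\lambda)^2},\qquad\varphi_{\rm EXTRA}=\frac{-\alpha(z-1)}{z^2-(1+\lambda)z+\frac{1+\lambda}2},\qquad\varphi_{\rm NIDS}=\frac{1+\lambda}2\,\varphi_{\rm EXTRA}.$$

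The theorem applies to all three methods for every fixed $\alpha>0$.

**Remark IV.6.** Exactness cannot be dropped. For symmetric positive definite $A$, the biased update $x_\ell\leftarrow A(x_\ell-\alpha g_\ell)$ is a block proximal gradient step for

$$\sum_if_i(x_i)+\frac1{2\alpha}\langle x,(A^{-1}-I)x\rangle.$$

This function does not increase if $\alpha\le1/L$. With strongly convex costs, the iterates therefore stay bounded for every $B$.

## V. Application to the Communication Cost

In one sweep, an agent broadcasts $(2d+1)B$ numbers, which is between two and three times the dimension. For a given dimension, the number of sweeps therefore measures communication.

**Corollary V.1.** Let Assumptions II.1–II.3 hold with $N\ge2$ and $B$ large, and let $\varepsilon^2\le L\Delta/4$. Consider problems with a common initial point $x^0$ such that $U(x^0)-\inf U\le\Delta$ and $Y^2\le L\Delta$.

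1. With $\alpha=c/(L\Gamma)$, some $k\le CL\Delta\varepsilon^{-2}\log B$ satisfies $\|J(\bar x^k)\|\le\varepsilon$.
2. For every $\alpha\le\alpha^\star(B)$, there is such a problem, convex and with $r=0$, on which $\|J(\bar x^k)\|>\varepsilon$ for all $k\le cL\Delta\varepsilon^{-2}\log B$.

*Proof.* Part 1 follows from Theorem IV.2.

For part 2, let $\psi(u)=Lu^2/2$ for $|u|\le2\varepsilon/L$, and $\psi(u)=2\varepsilon|u|-2\varepsilon^2/L$ otherwise. Let every $f_i$ be $\psi$ of the first coordinate, and start at the point $u>0$ where $\psi(u)=\Delta$. This point is at least $\Delta/(4\varepsilon)$ away from the quadratic piece.

As long as all local copies remain on the linear piece, all trackers of that coordinate equal $2\varepsilon$. The smallest copy then decreases by at most $2N\alpha\varepsilon$ per sweep. Hence $\|J(\bar x^k)\|=2\varepsilon$ for $k\le\Delta/(8N\alpha\varepsilon^2)$, and (4) completes the proof. ∎

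For $B=1$, Theorem IV.2 gives $O(L\Delta/\varepsilon^2)$ sweeps. So the saving observed in [1] does not extend to a worst-case guarantee under safe constant step-sizes.

## VI. Conclusions

On every fixed strongly connected network with at least two agents, linearized Block-SONATA with uncoordinated sweeps has a constant step-size threshold of order $1/(L\log B)$. The loss comes from combining exactness with in-place updates.

These are lower bounds for algorithms of this type, not for the optimization problem. Agents that share an order can freeze the point at which gradients are evaluated during a sweep, and thereby recover the full-vector method. The divergence results are asymptotic in $B$, and we have not estimated $B_0$. We have not treated optimal time-varying step-sizes, or possible gains from random orders.

## Appendix

**Structure of the proofs.** Appendix A contains two estimates. Appendix B proves Theorem IV.1 and the upper bound on the threshold in Theorem IV.3. Appendix C proves Theorem IV.2, Appendix D completes Theorem IV.3, and Appendix E proves Theorem IV.5. Auxiliary notation is local to each part.

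### A. Technical Preliminaries

**Lemma A.1.** Under Assumptions II.2 and II.3, there are $\delta>0$ and $\rho\in(0,1)$, depending only on $A$, with the following properties. First, $\delta\le\phi_{i\ell}^t\le N$. Second, let $v^{t+1}=A_\ell^t(v^t+\epsilon^t)$, and let $\bar v^t$ be the mean over the agents. Then, for $kB\le t\le(k+1)B$,

$$\Big\|\frac{v_i^t}{\phi_{i\ell}^t}-\bar v^t\Big\|\le C\rho^k\max_j\|v_j^0-\bar v^0\|+C\sum_{k'\le k}\rho^{k-k'}\sum_{t'\in\text{sweep }k'}\|\epsilon^{t'}\|.$$

*Proof.* Let $\kappa$ be the smallest positive entry of $A$. In one sweep, at most $N$ of the matrices $A_\ell^t$ differ from $I$. Their product is at least $\kappa^N$ wherever $A$ is positive.

The product over $N$ sweeps therefore has all entries at least $\kappa^{N^2}$. It follows that $\phi_{i\ell}^t\ge\kappa^{N^2+N}$, while $\sum_i\phi_{i\ell}^t=N$. It also follows that this product contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-\kappa^{N^2}$. No single factor increases that norm.

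Finally, $\xi^t=v^t-\phi_\ell^t\bar v^t$ has zero sum and satisfies

$$\xi^{t+1}=A_\ell^t(\xi^t+\epsilon^t-\phi_\ell^t\bar\epsilon^t).$$

Unrolling this recursion proves the claim. ∎

**Lemma A.2.** Let $G:\mathbb R^{dB}\to\mathbb R^{dB}$ be 1-Lipschitz. For points $x^0,\dots,x^B$, put $V_\ell=\sum_{t<B}\|x_\ell^{t+1}-x_\ell^t\|$ and $V^2=\sum_\ell V_\ell^2$. Then

$$\sum_\ell\max_{0\le t\le B}\|G_\ell(x^t)-G_\ell(x^0)\|^2\le\Gamma^2V^2.$$

*Proof.* Let $M=2B$ and $\nu_k=2\sin(\pi k/M)$. For a vector-valued function $u$ on $\mathbb Z_M$, with mean $\bar u$, define

$$\hat u(k)=\sum_tu(t)e^{-2\pi\imath kt/M},\qquad\mathcal E(u)=\frac1M\sum_{k=1}^{M-1}\nu_k\|\hat u(k)\|^2,\qquad\Lambda=\sum_{k=1}^{M-1}\frac1{M\nu_k}.$$

Fourier inversion and the Cauchy–Schwarz inequality give $\|u(t)-\bar u\|^2\le\Lambda\mathcal E(u)$. Since $1/\sin\theta\le1/\theta+1/(\pi-\theta)$ on $(0,\pi)$, we have $\Lambda\le(1+\log 2B)/\pi$.

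Let $P$ be the transition matrix of the simple random walk on $\mathbb Z_M$. On $[-1,1]$, the binomial series gives $\sqrt{1-a}=\sum_{m\ge1}a_m(1-a^m)$ with $a_m>0$. Hence

$$\mathcal E(u)=\sqrt2\sum_{m\ge1}a_m\langle u,(I-P^m)u\rangle.$$

This is a nonnegative combination of the numbers $\|u(t)-u(t')\|^2$. Therefore $\mathcal E(G\circ u)\le\mathcal E(u)$.

For $0\le j<B$, let $\chi_j(t)$ equal $0$ on $[0,j]$, $1$ on $[j+1,B]$, and $2-t/B$ on $[B,2B]$. Its forward difference is $\mathbf 1[t=j]-B^{-1}\mathbf 1[B\le t<2B]$. With $m=\min(k,M-k)$, we get $\nu_k|\hat\chi_j(k)|\le1+1/m$ and $M\nu_k\ge4m$. Thus

$$\mathcal E(\chi_j)\le\Lambda+2\sum_{m\ge1}\frac3{4m^2}\le\Lambda+3.$$

Extend the given points to $\mathbb Z_M$ by $x(t)=x^0+\sum_j\chi_j(t)(x^{j+1}-x^j)$. The triangle inequality for $\sqrt{\mathcal E}$, applied in each block, gives $\mathcal E(x)\le(\Lambda+3)V^2$. So $u=G\circ x$ satisfies

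$$\sum_\ell\max_t\|u_\ell(t)-\bar u_\ell\|^2\le\Lambda\mathcal E(u)\le\Lambda(\Lambda+3)V^2.$$

Also $\|\bar u-u(0)\|\le\max_t\|x(t)-x^0\|\le V$. The claim follows because $\sqrt{\Lambda(\Lambda+3)}+1\le\Gamma$. ∎

### B. Construction of Divergent Trajectories

We take $d=1$; for larger $d$, use $H\otimes I_d$. Let $f_i(x)=\frac12x^\top Hx+b_i^\top x$ and $\alpha=\theta/S$, where $\theta>0$ is fixed as $B\to\infty$. Steps 1 and 2 cover both the common and the staggered rule.

**Step 1: the linear system.** Put $q_{i\ell}^t=\alpha(Hx_i^t)_\ell$ and $u=\alpha\sigma-q$. Then (1) becomes

$$s_\ell^{t+1}=A_\ell^t\big(s_\ell^t-E_\ell^t(u_\ell^t+q_\ell^t)\big),\qquad u_\ell^{t+1}=A_\ell^t(u_\ell^t+q_\ell^{t+1})-q_\ell^{t+1}.\tag{5}$$

The initial state $(s^0,u^0)=(x^0,\alpha b)$ is arbitrary.

The matrices $E_\ell^t$ and $A_\ell^t$ depend only on $m=(t-\ell)\bmod B$, and we call them $E_m$ and $A_m$. For $N\le m<B$, they equal $0$ and $I$.

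The product $W=A_{N-1}\cdots A_0$ is column stochastic, primitive and independent of $B$. Let $\psi_0$ be its Perron vector with sum $N$, let $\psi_{m+1}=A_m\psi_m$, and put $\Phi=\operatorname{diag}(\psi_0)$. The sequence $\psi_m$ is $B$-periodic, and $\phi_\ell^t-\psi_{t-\ell}\to0$ as $t\to\infty$.

Consequently, the matrix $T_k$ that advances $(s,u)$ through sweep $k$ converges to a matrix $T$. This limit is the sweep matrix of (5) with the weights $\psi_{t-\ell}$.

**Step 2: waves of the limit system.** We seek a solution of the form

$$s_\ell^t=\zeta^\ell\mathsf s_{t-\ell},\qquad u_\ell^t=\zeta^\ell\mathsf u_{t-\ell},\qquad(\mathsf s_{m+B},\mathsf u_{m+B})=z(\mathsf s_m,\mathsf u_m).$$

This is well defined for $\ell$ modulo $B$. A nonzero solution makes $z$ an eigenvalue of $T$. With $\mathsf x_m=\operatorname{diag}(\psi_m)^{-1}\mathsf s_m$, we have $q_\ell^t=\zeta^\ell\mathsf q_{t-\ell}$, where

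$$\mathsf q_m=\alpha\sum_{j=1}^Bh_j\zeta^{-j}\mathsf x_{m+j}.\tag{6}$$

The pair $(\mathsf s_m,\mathsf u_m)$ is constant for $N\le m\le B$. So (5) reduces to

$$
\begin{aligned}
\mathsf s_{m+1}&=A_m\big(\mathsf s_m-E_m(\mathsf u_m+\mathsf q_m)\big),&&0\le m<N,\\
\mathsf u_{m+1}&=A_m(\mathsf u_m+\mathsf q_{m+1})-\mathsf q_{m+1},&&0\le m<N,\\
(\mathsf s_N,\mathsf u_N)&=z(\mathsf s_0,\mathsf u_0).
\end{aligned}\tag{7}
$$

This is a square linear system in $(\mathsf s_m,\mathsf u_m)_{m=0}^N$. Its size is independent of $B$, and its coefficients are entire in $w$.

For $0\le m\le N$, all but at most $N$ terms in (6) have $\mathsf x_{m+j}=\mathsf x_N$. In the remaining terms, $\mathsf x_{m+j}$ is $\mathsf x_{m'}$ or $z\mathsf x_{m'}$ with $m'\le N$. Hence $\mathsf q_m$ equals $\alpha\Psi(w)\mathsf x_N$ plus a linear form with coefficients $O(\alpha L)$.

By (3), the coefficients of (7) converge locally uniformly in $w$ as $B\to\infty$. In the limit, each $\mathsf q_m$ is replaced by

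$$\mathsf q=\imath\theta(1-z^{-1})\mathsf x_N=\imath\theta(z-1)\Phi^{-1}\mathsf s_0.$$

Put $\mathsf p=\mathsf u_0+\mathsf q$ and $M=\sum_{m<N}A_{N-1}\cdots A_mE_mA_{m-1}\cdots A_0$. The limit equations give $\mathsf u_N+\mathsf q=W\mathsf p$ and $\mathsf s_N=W\mathsf s_0-M\mathsf p$. They are therefore equivalent to

$$(zI-W)\mathsf s_0=-M\mathsf p,\qquad(zI-W)\mathsf p=\imath\theta(z-1)^2\Phi^{-1}\mathsf s_0.\tag{8}$$

Hurwitz's theorem, applied to the determinant of (7), now gives a criterion. *If (8) is singular at some $z$ with $|z|>1$, but not at every $z$, then $T$ has an eigenvalue of modulus greater than one for all large $B$.*

**Step 3: the common rule.** Let $A$ be as in Theorem IV.3. Then $W=M=A$ and $\Phi=I$. The determinant of (8) is the nonzero polynomial

$$\prod_{\lambda'}\big[(z-\lambda')^2+\imath\theta\lambda'(z-1)^2\big],$$

where $\lambda'$ runs over the eigenvalues of $A$. The factor with $\lambda'=\lambda$ vanishes when

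$$\frac{z-\lambda}{z-1}=(1-\imath)\sqrt{\theta\lambda/2}.$$

The left side maps $\{|z|>1\}$ onto the half-plane $\operatorname{Re}>(1+\lambda)/2$ with the point $1$ removed. So the criterion holds whenever

$$\theta>\beta:=\frac{(1+\lambda)^2}{2\lambda}.\tag{9}$$

**Step 4: the staggered rule.** Now let $A$ be any matrix satisfying Assumption II.2, with $N\ge2$. Write $A=A_-+A_+$, where $A_-$ is strictly lower triangular and $A_+$ is upper triangular. Then $A_+$ is invertible. Put $R=(I-A_-)^{-1}$.

The agents act on a block in the order $1,\dots,N$. At its turn, an agent holds its initial amount plus what earlier agents have sent. Thus the vector $a$ of tracker amounts held at the turns solves $a=\mathsf p+A_-a$. The vector $a'$ of $s$-amounts that the agents distribute solves $a'=\mathsf s_0+A_-a'-a$. The final amounts are $A_+a$ and $A_+a'$. Hence

$$W=A_+R,\qquad M=WR,\qquad I-W=(I-A)R.$$

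In particular, $M$ is invertible. System (8) is singular exactly when

$$\det\big[\Xi(z)+\imath\theta(z-1)^2I\big]=0,\qquad\Xi(z)=(zI-W)M^{-1}(zI-W)\Phi.\tag{10}$$

The identities above give $\Xi(1)=(I-A)^2A_+^{-1}\Phi$. The eigenvalue $1$ of $A$ is algebraically simple, so the range of $\Xi(1)$ is $\mathbf 1^\perp$. Its kernel is spanned by $\mathbf 1$, because $W\Phi\mathbf 1=\Phi\mathbf 1$. Therefore $\Xi(1)$ is invertible on $\mathbf 1^\perp$ and has an eigenvalue $\chi\ne0$.

Since $\Xi(1)$ is real, we may replace $\chi$ by $\bar\chi$ and assume that $\imath\chi$ is not a negative real number. Then $\xi^2=\imath\chi$ has a root with positive real part.

Substitute $z=1+\xi/\sqrt\theta$ in (10). As $\theta\to\infty$, the determinant converges locally uniformly to the nonzero polynomial $\det[\Xi(1)+\imath\xi^2I]$, which vanishes at that root. By Hurwitz's theorem, the criterion of Step 2 holds for some $\theta=\theta(A)$.

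**Step 5: unbounded estimates.** In the case of Step 3, $T_k=T$, so (5) has an unbounded solution.

In the case of Step 4, split the state space into $T$-invariant subspaces $\mathcal V_+$ and $\mathcal V_-$, for the eigenvalues of modulus greater than one and at most one. Choose norms and numbers $a_+>a_->1$ such that $T$ expands $\mathcal V_+$ by at least $a_+$ and $\mathcal V_-$ by at most $a_-$. For all $k$ beyond some $k_0$, the matrix $T_k$ preserves the cone $\|v_-\|\le\|v_+\|$. On that cone it multiplies $\|v_+\|$ by at least $(a_++a_-)/2>1$.

The cone can be reached at sweep $k_0$, because every iteration of (5) is invertible for large $B$. Indeed, each $A_\ell^t$ has determinant $1$ or a diagonal entry of $A$. So the new state determines $u^t$ and all the vectors $s_\ell^t-E_\ell^tq_\ell^t$. For each agent, the latter differ from $s_i^t$ only in the selected coordinate. There the coefficient of $s_{i\ell}^t$ is $1-\alpha h_0/\phi_{i\ell}^t$, which is positive once $\alpha L<\delta$. Hence (5) again has an unbounded solution.

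If the estimates $x^t$ were bounded along such a solution, then $s^t$ would be bounded. Lemma A.1 would also bound $\sigma^t$, whose mean is the mean of $g^t$, and hence $u^t$. So $x^t$ is unbounded. The data $(x^0,b)$ with bounded estimates thus form a proper linear subspace, which has measure zero.

Finally, (5) depends on $\alpha$ and $H$ only through $\alpha H$. For $\alpha\ge\theta/S$, take $H'=\theta H/(\alpha S)$. With Step 4, this proves Theorem IV.1. With Step 3, letting $\theta\downarrow\beta$ and $Q\to\infty$ gives

$$\limsup_{B\to\infty}\alpha^{\rm com}(B)\,L\log B\le2\pi\beta.\tag{11}$$

### C. Convergence under Uncoordinated Sweeps

Let $P_k^2=\sum\|p_{i\ell}^t\|^2$, summed over all agents, blocks and iterations of sweep $k$. Taking maxima over $i$ and $kB\le t\le(k+1)B$, define

$$a_\ell^k=\max\|x_{i\ell}^t-\bar x_\ell^k\|,\qquad m_\ell^k=\max\|g_{i\ell}^t-\nabla_\ell f_i(\bar x^k)\|.$$

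Let $e_\ell^k$ be the maximum of $\|y_{i\ell}^t-\nabla_\ell F(\bar x^k)\|$ over the $N$ pairs $(i,t)$ in sweep $k$ with $\ell_i^t=\ell$. We write $\|\cdot\|_K$ for the Euclidean norm over all blocks and all $k<K$.

**Step 1: consensus.** Apply Lemma A.1 to $s_\ell$. In each sweep, the perturbation consists of $N$ terms $-\alpha\phi_{i\ell}^tp_{i\ell}^t$. These terms also account for the motion of the mean. Young's convolution inequality gives

$$\|a\|_K\le C(X+\alpha\|P\|_K).\tag{12}$$

Each $x_{i\ell}$ changes at most $N$ times in sweep $k$, each time by at most $2a_\ell^k$. Apply Lemma A.2 to $\nabla f_i/L$ along the sweep, and use the Lipschitz bound between $x_i^{kB}$ and $\bar x^k$. This gives

$$\|m\|_K\le CL\Gamma\|a\|_K.\tag{13}$$

**Step 2: tracking.** The tracker receives $B$ perturbations per sweep, so we first group them. Let $\hat g^0=g^0$. Set $\hat g_{i\ell}^{t+1}=g_{i\ell}^{t+1}$ if $\ell=\ell_i^t$, and $\hat g_{i\ell}^{t+1}=\hat g_{i\ell}^t$ otherwise.

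The vector $g_\ell^{t+1}-\hat g_\ell^{t+1}$ vanishes on the agents that select $\ell$, so $A_\ell^t$ fixes it. Therefore $\hat\sigma=\sigma-g+\hat g$ satisfies

$$\hat\sigma_\ell^{t+1}=A_\ell^t\big(\hat\sigma_\ell^t+\hat g_\ell^{t+1}-\hat g_\ell^t\big).$$

Put $m^{-1}=0$. In sweep $k$, each $\hat g_{i\ell}$ jumps once. Comparing with $g_{i\ell}^{kB}$ shows that both this jump and $g_{i\ell}^t-\hat g_{i\ell}^t$ have norm at most $2m_\ell^k+2m_\ell^{k-1}$. The mean of $\hat\sigma_\ell^t$ equals that of $\hat g_\ell^t$, which is within $3m_\ell^k+2m_\ell^{k-1}$ of $\nabla_\ell F(\bar x^k)$.

Since $y=(\hat\sigma+g-\hat g)/\phi$, Lemma A.1 with (12) and (13) yields

$$\|e\|_K\le C(Y+\|m\|_K)\le C\big(Y+L\Gamma X+\alpha L\Gamma\|P\|_K\big).\tag{14}$$

**Step 3: descent.** For a selected block, omitting indices, we have $p-y\in\partial r_\ell(x-p/\tau)$. Convexity and $\gamma\le1$ give

$$r_\ell(x-\alpha p)\le r_\ell(x)-\alpha\langle p-y,p\rangle.$$

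By Jensen's inequality and column stochasticity, averaging does not increase $\sum_i\phi_{i\ell}r_\ell(x_{i\ell})$. Define

$$V^k=F(\bar x^k)+\frac1N\sum_{i,\ell}\phi_{i\ell}^{kB}r_\ell(x_{i\ell}^{kB})\ \ge\ U(\bar x^k).$$

Summing over sweep $k$, we have $\bar x_\ell^{k+1}-\bar x_\ell^k=-\frac\alpha N\sum_{i,t}\phi_{i\ell}^tp_{i\ell}^t$. The descent lemma for $F$ then gives

$$
\begin{aligned}
V^{k+1}-V^k&\le-\frac\alpha N\sum_{i,\ell,t}\phi_{i\ell}^t\Big(\|p_{i\ell}^t\|^2-\langle y_{i\ell}^t-\nabla_\ell F(\bar x^k),p_{i\ell}^t\rangle\Big)+\frac{LN\alpha^2}2P_k^2\\
&\le-\frac{\alpha\delta}{2N}P_k^2+\frac{\alpha N}2\sum_\ell(e_\ell^k)^2+\frac{LN\alpha^2}2P_k^2.
\end{aligned}
$$

Sum over $k<K$ and insert (14). If $\alpha L\Gamma\le c$, the positive multiples of $\|P\|_K^2$ can be absorbed. We obtain

$$\|P\|_K^2\le C\Big(\frac{V^0-\inf U}\alpha+\frac{X^2}{\alpha^2}+Y^2\Big).$$

By (12) and (14), the same bound holds for $\|a\|_K^2/\alpha^2$ and for $\|e\|_K^2$.

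Let $t$ be the iteration of sweep $k$ at which agent 1 selects $\ell$. Since the proximal map is nonexpansive,

$$\|J_\ell(\bar x^k)\|\le\|p_{1\ell}^t\|+2\tau a_\ell^k+e_\ell^k.$$

As $\tau\le1/\alpha$, letting $K\to\infty$ proves Theorem IV.2. ∎

### D. Convergence up to the Exact Threshold

Let $A$ be as in Theorem IV.3, so that $\phi\equiv1$. The function $(1+\lambda)^2/(2\lambda)$ decreases on $(0,1]$, so $2\le\beta\le\sqrt2+1$.

Fix $0<\theta<\beta$ and put $\alpha=2\pi\theta/(L\log B)$. In view of (11), it suffices to show that $\alpha$ is safe for large $B$. Below, $C'$ denotes constants that may depend on the run and on $B$, but not on the horizon $K$.

**Step 1: the dynamics over sweeps.** In this part, superscripts count sweeps, and vectors stack all agents and blocks. Let $x^k$ be the estimates at the start of sweep $k$. Put

$$v^k=x^{k+1}-x^k,\qquad f(x)=\sum_if_i(x_i),\qquad n^k=\nabla f(x^k).$$

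Let $y^k$ and $g^k$ collect the tracker and the partial gradient of each block just before its update. Let $g^k+q^k$ collect the partial gradients just after the updates. Then $y^0=g^0$, $\|q^k\|\le L\|v^k\|$, and

$$x^{k+1}=A(x^k-\alpha y^k),\qquad y^{k+1}=Ay^k+g^{k+1}-g^k+(A-I)q^k.\tag{15}$$

Put $e^k=g^k-n^k$. By convexity, $\nabla f_i-\frac L2\operatorname{id}$ is $\frac L2$-Lipschitz. A block does not move before its turn, so Lemma A.2 gives

$$\|e^k\|\le\tfrac12L\Gamma\|v^k\|.$$

Convexity and the descent lemma, applied block by block, give

$$\langle n^k,v^k\rangle\le f(x^{k+1})-f(x^k)\le\langle g^k,v^k\rangle+\tfrac L2\|v^k\|^2.$$

Thus $\langle e^k,v^k\rangle\ge-\frac L2\|v^k\|^2$. We combine the two bounds on $e^k$ by defining

$$\eta^k=\frac{\alpha e^k-\beta v^k}{\sqrt2\,\beta},\qquad\epsilon=\frac{\beta^2-\theta^2}{8\beta^2}.$$

Since $\alpha L\Gamma/2\to\theta$ and $\alpha L\to0$, for large $B$ we have

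$$\|\eta^k\|^2\le\frac{(\alpha L\Gamma/2)^2+\alpha L\beta+\beta^2}{2\beta^2}\|v^k\|^2\le(1-2\epsilon)\|v^k\|^2.\tag{16}$$

**Step 2: the disagreement.** The subscripts $\parallel$ and $\perp$ denote the projections onto consensual vectors and onto their orthogonal complement. Norms and inner products with subscript $K$ are taken over $k<K$. Let $D$ be the delay by one sweep, with all sequences zero at negative times.

Eliminate $y$ from (15), and substitute $\alpha g=\alpha n+\beta v+\sqrt2\beta\eta$. This gives

$$\big[(I-AD)^2+\beta A(1-D)^2\big]v=-\sqrt2\,\beta A(1-D)^2\eta+o,\tag{17}$$

where, for $k\ge2$,

$$o^k=-\alpha A\big[n^k-2n^{k-1}+n^{k-2}+(A-I)(q^{k-1}-q^{k-2})\big].$$

The two initial values of $o$ are defined by (17). Hence $\|o\|_K\le4\alpha L\|v\|_K+C'$.

Consider an eigenvalue $\lambda'\in(0,\lambda]$ of $A$, and put $\kappa=\beta\lambda'$. For $|z|\ge1$ with $z\ne1$, write $(z-\lambda')/(z-1)=a+\imath b$. Then $a\ge(1+\lambda')/2$, so $2a^2\ge\kappa$. It follows that

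$$|(a+\imath b)^2+\kappa|^2=(a^2+b^2-\kappa)^2+4a^2\kappa\ge2\kappa^2.$$

Therefore $(z-\lambda')^2+\kappa(z-1)^2$ has no zero in $|z|\ge1$, and on that set

$$\left|\frac{\sqrt2\,\kappa(z-1)^2}{(z-\lambda')^2+\kappa(z-1)^2}\right|\le1.$$

Both conclusions are immediate at $z=1$ and for $\lambda'=0$.

So (17) is a stable causal filter on the disagreement subspace, with gain at most one from $\eta$ to $v$. Parseval's identity gives $\|v_\perp\|_K\le\|\eta_\perp\|_K+C\|o\|_K$. Squaring, and using $\|\eta\|_K\le\|v\|_K$, we get for large $B$

$$\|v_\perp\|_K^2\le\|\eta_\perp\|_K^2+\epsilon\|v\|_K^2+C'.$$

Together with (16), this yields

$$\|\eta_\parallel\|_K^2\le\|v_\parallel\|_K^2-\epsilon\|v\|_K^2+C'.\tag{18}$$

We also need a bound on $x_\perp$. We have $\alpha\|g^{k+1}-g^k\|\le C(\|v^k\|+\|v^{k+1}\|)$, and $A$ contracts the disagreement subspace. So (15) gives $\alpha\|y_\perp\|_K\le C\|v\|_K+C'$. Since $(I-A)x^k=-v^k-\alpha Ay^k$, it follows that

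$$\|x_\perp\|_K\le C\|v\|_K+C'.\tag{19}$$

**Step 3: the average.** By (15), $y_\parallel=g_\parallel$, and so $v_\parallel=-\alpha(n+e)_\parallel$. Therefore

$$
\begin{aligned}
\alpha\langle n,v_\parallel\rangle_K&=-(1+\beta)\|v_\parallel\|_K^2-\sqrt2\,\beta\langle\eta_\parallel,v_\parallel\rangle_K\\
&\le-(1+\beta)\|v_\parallel\|_K^2+\frac\beta{\sqrt2}\big(\|\eta_\parallel\|_K^2+\|v_\parallel\|_K^2\big)\\
&\le\big((\sqrt2-1)\beta-1\big)\|v_\parallel\|_K^2-\epsilon\|v\|_K^2+C'.
\end{aligned}
$$

The last line uses (18) and $\beta\ge\sqrt2$. Its first term is nonpositive because $\beta\le\sqrt2+1$.

The descent lemma gives

$$f(x_\parallel^{k+1})-f(x_\parallel^k)\le\langle n^k,v_\parallel^k\rangle+L\|x_\perp^k\|\|v^k\|+\tfrac L2\|v^k\|^2.$$

On consensual vectors, $f$ equals $NF$ and is bounded below. Summing over $k<K$ and using (19), we obtain

$$(\epsilon-C\alpha L)\|v\|_K^2\le C'.$$

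Hence $v$ is square summable once $B$ exceeds a bound that depends only on $A$ and $\theta$. Then $x_\perp^k\to0$ by (19). Also $e^k\to0$, so $n_\parallel^k=-v_\parallel^k/\alpha-e_\parallel^k\to0$. The iterates inside sweep $k$ are within $\|v^k\|$ of $x^k$. Thus $\alpha$ is safe, and Theorem IV.3 follows. ∎

### E. Instability of Linear Exact Methods

We seek a trajectory in which block $\ell$ starts sweep $k$ with state $\zeta^\ell z^k\xi$ and estimates $\zeta^\ell z^k\nu$. When block $\ell$ is selected, block $(\ell-j)\bmod B$ holds $\zeta^{\ell-j}z^{k+1}\nu$, for $j=1,\dots,B$. The partial derivatives that are read are therefore $z\Psi(w)\,\zeta^\ell z^k\nu$.

Suppose that $z$ is not an eigenvalue of $\mathcal A$. The choice $\xi=z\Psi(w)(zI-\mathcal A)^{-1}\mathcal B\nu$ then gives a trajectory, provided that

$$e^w\varphi(e^w)\Psi(w)=1.\tag{20}$$

Near zero, $e^w\varphi(e^w)=aw^m(1+O(w))$ for a real $a\ne0$ and an integer $m\ge1$. Substitute $w=uS^{-1/(m+1)}$. By (3), the left side of (20) converges locally uniformly to $\imath au^{m+1}$ as $B\to\infty$.

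The equation $\imath au^{m+1}=1$ has a root with positive real part. For $m=1$, this holds because $u^2$ is purely imaginary. For $m\ge2$, it holds because there are at least three equally spaced roots.

By Hurwitz's theorem, (20) has a root $w_B$ with $\operatorname{Re}w_B>0$ for all large $B$, and $w_B\to0$. Then $z=e^{w_B}$ satisfies $|z|>1$ and tends to $1$, so it is eventually not an eigenvalue of $\mathcal A$. The real or the imaginary part of the resulting trajectory has unbounded estimates. This proves Theorem IV.5. ∎
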